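\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Optimal averaging with partial data communication]{The optimal rate for averaging long vectors over time-varying undirected graphs with partial data communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each of $n$ numbered nodes holds a vector in $\R^{m}$. The nodes meet in pairs, in an arbitrary order unknown to them, and a meeting carries one number and two signalling bits. A round is a stretch of meetings that connects the nodes. We give a deterministic asynchronous protocol that delivers the exact average to every node in $(2+\epsilon)m$ rounds, provided that $m$ exceeds a threshold that is quasi-polynomial in $n$ for fixed $\epsilon$. If every round has fractional spanning tree packing number $\tau$ and $m/\tau$ exceeds the threshold, then $(2+\epsilon)m/\tau$ rounds suffice. On every periodic schedule, protocols with differentiable messages and data-independent control need $2m/\tau$ periods, even if they are designed for that schedule. Pairwise averaging, the communication step of Pang's distributed Dykstra's algorithm, can need order $mn^{2}$ rounds.
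\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\V=\{1,\dots,n\}$, $n\geq2$, be a set of nodes. Node $i$ knows a closed convex function $f_{i}$ on $\R^{m}$ and a vector $\bar{x}_{i}$, and the nodes want to solve
\begin{equation}
\min_{x\in\R^{m}}\sum_{i\in\V}\Big[f_{i}(x)+\tfrac{1}{2}\|x-\bar{x}_{i}\|^{2}\Big].\label{eq:primal}
\end{equation}
Pang's distributed Dykstra's algorithm \cite{PangA,PangB} solves \eqref{eq:primal} deterministically and asynchronously on time-varying graphs. The version in \cite{PangB} allows \emph{partial data communication}: two nodes may exchange a single coordinate at a time. The purpose is to keep communication from being the bottleneck when the vectors are long.

This raises the question of how many such exchanges are really needed when the graph changes in an unknown way. If all $f_{i}$ vanish, then \eqref{eq:primal} asks for an average. Conversely, the standard first order methods for \eqref{eq:primal} need no communication other than averages. We determine the cost of an average for long vectors, including the leading constant.

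\subsection{Distributed optimization algorithms}

On time-varying connected graphs, local averaging reaches relative accuracy $\eta$ after $O(n^{2}\log(1/\eta))$ rounds in which whole vectors are exchanged \cite{NOOT}. Rates for the distributed Dykstra's algorithm are proved in \cite{PangC}. For smooth and for nonsmooth problems, the algorithms of \cite{KGGR,KBGF} are optimal in the gossip matrix model. Their number of rounds is proportional to a condition number $\chi$ of the graphs, which has order $n^{2}$ for paths. Better dependence on $\chi$ is possible if the graphs change slowly \cite{Dvinskikh}. In all of these bounds, the traffic on a link is the dimension $m$ multiplied by a network factor.

\subsection{Sums in fixed and dynamic networks}

On a fixed graph, one can avoid this product by streaming the coordinates along spanning trees. See \cite{PY} for sums, \cite{Tyurin} for optimization under bandwidth constraints, and \cite{BGS} for queue-based scheduling of aggregation trees in a given network.

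A tree is of little use if any of its edges may vanish for good. For such networks, the usual route to an exact sum is to spread all the inputs \cite{KLO,HK,AALPR}. A node with one link must then receive $(n-1)m$ numbers. Streams of sums are treated in \cite{AM} for networks with additional stability. We know of no published method that sums vectors over arbitrary time-varying graphs with $O(m)$ numbers per link and a constant independent of $n$.

\subsection{Main contribution of this paper}\label{sub:main}

We use the following model.

\begin{defn}(Contacts, rounds and strength)
A \emph{schedule} is a sequence of unordered pairs of distinct nodes, called \emph{contacts}. In a contact, the two nodes learn each other's index, each sends the other one bit, and then at most one number passes from one of them to the other. The nodes know $n$ and $m$, have no clock, and do their local computations between contacts.

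A \emph{round} is a block of consecutive contacts that forms a connected multigraph on $\V$. The \emph{strength} of a multigraph on $\V$ is
\[
\tau=\min_{\mathcal{Q}}\frac{\text{number of edges joining different parts of }\mathcal{Q}}{|\mathcal{Q}|-1},
\]
where $\mathcal{Q}$ ranges over the partitions of $\V$ into at least two parts.
\end{defn}

Rounds may be arbitrarily long, and the nodes are not told where they end. Every round has strength at least $1$. A tree has strength $1$ and the complete graph has strength $n/2$. By the theorem of Nash-Williams and Tutte \cite{NW,Tutte}, a multigraph contains $B$ edge-disjoint spanning trees if and only if its strength is at least the integer $B$. So the strength is the fractional spanning tree packing number.

\begin{thm}\label{thm:main}(Summing on an unknown schedule)
There is an absolute constant $c$ such that for all $n\geq2$ and $\epsilon\in(0,1]$ there is a number
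\[
Q\leq\exp\big(c\,\epsilon^{-1}(\ln n)^{2}\ln(n/\epsilon)\big)
\]
with the following property. For every $m\geq Q$ there is a deterministic protocol for inputs $x_{1},\dots,x_{n}\in\R^{m}$ such that, whenever the schedule begins with rounds of strengths $\tau_{1},\dots,\tau_{R}$ satisfying
\begin{equation}
\sum_{r=1}^{R}\min\{\tau_{r},m/Q\}\geq(2+\epsilon)m,\label{eq:enough}
\end{equation}
every node knows $x_{1}+\dots+x_{n}$ at the end of round $R$.

In particular, $\lceil(2+\epsilon)m\rceil$ rounds always suffice. If all rounds have strength at least $\tau$, where $1\leq\tau\leq m/Q$, then $\lceil(2+\epsilon)m/\tau\rceil$ rounds suffice.
\end{thm}

Each number sent is either a partial sum of one coordinate or a control integer of $O(\log Q)$ bits. The theorem holds for every schedule, so the schedule may be chosen by an adversary who sees everything. Some cap on $\tau_{r}$ is needed in \eqref{eq:enough}: many contacts $\{1,2\}$ followed by many contacts $\{2,3\}$ form a round of large strength on three nodes, but node $1$ learns nothing about $x_{3}$.

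The rate cannot be improved. Call a protocol \emph{smooth} if, for a given schedule, the bits and the directions of the contacts do not depend on the inputs, and every number sent or output by a node is a differentiable function of its input and the numbers it has received. This is the model of Abelson \cite{Abelson}. It includes linear network coding, and the protocol of Theorem \ref{thm:main}.

\begin{thm}\label{thm:lower}(Lower bound)
If a smooth protocol gives every node the sum, for all inputs, by the end of a finite schedule, then that schedule has strength at least $2m$.
\end{thm}

If a schedule repeats a period of strength $\tau$, then $R$ periods have strength $R\tau$. So a smooth protocol needs $2m/\tau$ periods even if it is designed for this schedule. For long vectors, our single protocol comes within a factor $1+\epsilon/2$ of this on every periodic schedule, up to rounding. It keeps the same rate when the graph changes arbitrarily from round to round.

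The idea of the proof is as follows. Of a spanning tree we keep only an order of the nodes, and each partial sum finds its own way to \emph{any} later node. The orders are taken from the trees seen in the recent past. An adversary can make the recent past misleading, so we use $O(\epsilon^{-1}\log^{2}n)$ meanings of ``recent'' at once. The key estimate, Lemma \ref{lem:gain}, shows that the damage summed over all these time scales is only $O(\log^{2}n)$, however many scales there are.

Several tools are borrowed. Moving data according to differences of queue lengths is the backpressure method \cite{TE,AL}. The cost we attach to an order is that of the greedy online Steiner tree algorithm, which can exceed the cost of a spanning tree by a factor of order $\log n$ \cite{IW}. Lemma \ref{lem:stretch} adapts the girth argument of Awerbuch, Azar and Bartal \cite{AAB}. Lemma \ref{lem:entropy} is an entropy version of the principle that a bounded sequence is predictable on most time scales \cite{Drucker,FKT}.

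\subsection{Other contributions of this paper}

Corollary \ref{cor:opt} gives rates for \eqref{eq:primal} with proximable, smooth or subdifferentiable functions. For $m/\tau\geq Q$, the network enters them only through the factor $1/\tau$. The lower bounds in \cite{KGGR,KBGF} are not contradicted, since they let a link carry a whole vector in each round and so measure delay. Proposition \ref{prop:gossip} shows that averaging single coordinates in pairs needs $mn^{2}/32$ rounds on a fixed path with $n$ even, however the coordinates are chosen.

\subsection{Notation}

The letter $e$ denotes a pair of nodes. For a sequence $(w_{t})$ and a finite set $I$ of indices, $\bar{w}(I)$ is the mean of $w_{t}$ over $I$. For a pseudometric $d$ on $\V$, we write $d(v,X)=\min_{u\in X}d(v,u)$. The indicator of a statement is $\one\{\cdot\}$. We use $0\cdot\infty=0$ and $0\ln0=0$. All choices in the algorithms are made by fixed rules.

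\section{The algorithm for packets}\label{sec:packets}

In this section we work in a simpler model, in which all nodes see the same history and data move in large packets. Section \ref{sec:protocol} simulates this model by contacts.

Let $\delta=1/\lceil30/\epsilon\rceil$, and define the positive integers
\begin{equation}
\begin{gathered}
g=8\lceil\log_{2}n\rceil,\qquad L=\frac{2g^{2}}{\delta},\qquad B=\frac{n^{2}}{\delta},\qquad\kappa=\frac{2n^{4}B}{\delta},\\
D=Ln^{2}\kappa,\qquad T=D^{2L},\qquad N=(\tfrac{1}{2}-3\delta)BT.
\end{gathered}\label{eq:param}
\end{equation}
After padding with zeros, split the coordinates into $N$ \emph{batches} of size $b=\lceil m/N\rceil$. A \emph{packet} is a vector in $\R^{b}$.

All nodes observe one sequence of \emph{events}, each of which is on some pair. At an event on $e$, the packet loaded at the previous event on $e$, if there is one, is delivered. Then one endpoint of $e$ may load a new packet for the other. A packet may therefore remain in transit forever.

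The events are divided into \emph{slots}. A slot ends as soon as its events contain $B$ edge-disjoint spanning trees. We assume that no pair has more than $B$ events in a slot. Fix such trees for slot $t$, and let $y_{t}(e)$ be the fraction of them that contain $e$. Then $y_{t}$ is a convex combination of incidence vectors of spanning trees, and $e$ has at least $By_{t}(e)$ events in slot $t$.

\subsection{Pipelines}

Let $\pi=(\pi_{1},\dots,\pi_{n})$ be an order of $\V$, and let $\Pi_{i}=\{\pi_{i+1},\dots,\pi_{n}\}$. The \emph{cost} of $\pi$ in a pseudometric $d$ is
\[
C(\pi,d)=\sum_{i=1}^{n-1}d(\pi_{i},\Pi_{i}).
\]
We root every spanning tree $F$ at node $n$, and fix an order $\pi^{F}$ in which each node comes before its parent.

\begin{defn}(Pipeline of an order)
The \emph{gathering graph} of $\pi$ has as its states the sets $\Pi_{i}\cup\{v\}$, where $1\leq i<n$ and $v\in\V$. For $u\notin\Pi_{i}$ and $v\neq u$, it has an arc
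\begin{equation}
\Pi_{i}\cup\{u\}\longrightarrow\Pi_{i}\cup\{v\}\quad\text{with label }\{u,v\}.\label{eq:arc}
\end{equation}
The \emph{spreading graph} is a second copy with all arcs reversed. The \emph{pipeline} of $\pi$ is obtained by identifying the two copies of the state $\{\pi_{n}\}$. Its \emph{entrance} is the state $\V$ of the gathering graph, and its \emph{exit} is the state $\V$ of the spreading graph. The other states are \emph{interior}. There are at most $n^{2}$ states.
\end{defn}

Each node has a register in $\R^{b}$ for each batch. When a batch is placed at an entrance, each node sets that register to its own part of the input. The batch then moves along arcs as follows.
\begin{itemize}
\item Along the arc \eqref{eq:arc}, node $u$ loads its register on $\{u,v\}$ and sets the register to zero. On delivery, $v$ adds the packet to its register.
\item Along the reverse of \eqref{eq:arc}, node $v$ loads a copy of its register. On delivery, $u$ overwrites its register with the packet.
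\end{itemize}
A batch is counted at its new state as soon as the packet is loaded, but it cannot move again while it is in transit. By induction, the following holds for a batch at a state $X$ that is not in transit. In the gathering graph, its registers vanish outside $X$ and add up to the required sum. In the spreading graph, its register at each node of $X$ equals the required sum. So a batch delivered at the exit is \emph{finished}.

Each pipeline will have a \emph{height} $K$. For an interior state $\alpha$, let $q_{\alpha}$ be the number of batches at $\alpha$. Put $q=K$ at the entrance and $q=0$ at the exit. The \emph{score} of an arc $\alpha\to\beta$ is
\[
(q_{\alpha}-q_{\beta}-n^{2})/K.
\]

\subsection{Algorithm description and preliminaries}

For $0\leq j\leq L$, divide the slots $1,\dots,T$ into \emph{$j$-windows} of $D^{2j}$ consecutive slots. For $j<L$, divide them also into \emph{$j$-epochs} of $D^{2j+1}$ consecutive slots. So a $j$-epoch consists of $D$ $j$-windows, and a $(j+1)$-window consists of $D$ $j$-epochs.

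A $j$-epoch $J$ is \emph{regular} if it is not the first one in its $(j+1)$-window. In that case, let $J^{-}$ be the preceding $j$-epoch. By Carath\'eodory's theorem, $\bar{y}(J^{-})$ is a convex combination of a set $\mathcal{F}(J)$ of at most $n^{2}$ spanning trees. This set is known when $J$ begins.

\begin{alg}\label{alg:packets}(Summing with packets)

\noindent 01\quad Put all $N$ batches in a pool.

\noindent 02\quad For $t=1,\dots,T$

\noindent 03\qquad For each $j$, each regular $j$-epoch $J$ that starts with slot $t$, and each $F\in\mathcal{F}(J)$,

\noindent\phantom{03}\qquad\quad open an empty pipeline of $\pi^{F}$ with height $\kappa D^{2j}$.

\noindent 04\qquad For each event of slot $t$, say on the pair $e$

\noindent 05\qquad\quad Deliver the packet on $e$, if there is one.

\noindent 06\qquad\quad If some arc with label $e$ in an open pipeline has a positive score, then

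\noindent\phantom{06}\qquad\qquad move a batch along such an arc of largest score.

\noindent\phantom{06}\qquad\qquad (If the arc leaves an entrance, take the batch from the pool.)

\noindent 07\qquad\quad If the pool is empty, go to line 11.

\noindent 08\qquad End For

\noindent 09\qquad Close the pipelines whose epochs end with slot $t$. Return the batches

\noindent\phantom{09}\qquad\quad at their interior states to the pool, and cancel the packets of these batches.

\noindent 10\quad End For

\noindent 11\quad Cancel all packets in transit. From the next slot on, flood the unfinished batches.
\end{alg}

A cancelled packet is ignored on delivery. In line 6, an interior state $\alpha$ with an outgoing arc of positive score has $q_{\alpha}>n^{2}$, so one of its batches is not in transit and can be moved. A move needs $q_{\beta}<q_{\alpha}$, so $0\leq q\leq K$ holds in every pipeline at all times.

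To \emph{flood} a batch, we spread the $n$ input packets of that batch to all nodes, one packet after another. Let $X\neq\V$ be the set of nodes that hold the current packet at the start of a slot. The packet is loaded at every event on a pair with exactly one endpoint in $X$. The slot has at least $B>\binom{n}{2}$ such events. Two of them are on the same pair, so the packet reaches a new node. Hence flooding takes at most $n^{2}$ slots per batch.

The \emph{gain} of an event is the score of the arc used in line 6, or $0$ if nothing moves. Gains lie in $[0,1]$.

\begin{lem}\label{lem:potential}(Gains are paid for by the pool)
If the pool never becomes empty in slots $1,\dots,T$, then the sum of all gains is less than $(\frac{1}{2}-2\delta)BT$.
\end{lem}

\begin{proof}
Let $\Phi$ be the sum of $q_{\alpha}(q_{\alpha}+1)/(2K)$ over the interior states of all open pipelines. It starts at $0$, is nonnegative, and is not increased by lines 3 and 9. A move along $\alpha\to\beta$ changes $\Phi$ by at most
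\[
\one\{\alpha\text{ is an entrance}\}-(q_{\alpha}-q_{\beta}-1)/K.
\]
So the sum of the gains is at most the number of times a batch leaves the pool. That number is less than $N$ plus the number of returns in line 9. A $j$-epoch has at most $n^{2}$ pipelines, each with at most $n^{2}$ states. So the number of returns is at most
\[
\sum_{j=0}^{L-1}\frac{T}{D^{2j+1}}\,n^{4}\kappa D^{2j}=n^{2}T=\delta BT.\qedhere
\]
\end{proof}

We now read the gains as lengths. Let $p_{t}(e)$ be the smallest gain of an event on $e$ in slot $t$, or $\infty$ if there is no such event. For a window $I$, let $p_{I}(e)=\min_{t\in I}p_{t}(e)$, and let $d_{I}$ be the shortest path pseudometric for the lengths $p_{I}$. It is finite, and it can only decrease when $I$ is enlarged.

\begin{lem}\label{lem:window}(Open pipelines are costly)
Suppose the pool never becomes empty in slots $1,\dots,T$. If $I$ is a $j$-window in a regular $j$-epoch $J$ and $F\in\mathcal{F}(J)$, then
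\[
C(\pi^{F},d_{I})\geq\tfrac{1}{2}(1-\delta).
\]
\end{lem}

\begin{proof}
Let $q$ be the counts at the start of $I$ in the pipeline of $\pi=\pi^{F}$ opened for $J$, whose height is $K=\kappa D^{2j}$. The window has at most $\frac{1}{2}n^{2}BD^{2j}$ events, and each changes a difference of two counts by at most $2$. The gain of an event on $e$ is at least the current score of every arc with label $e$. So every such arc $\alpha\to\beta$ satisfies
\begin{equation}
\frac{q_{\alpha}-q_{\beta}}{K}\leq p_{I}(e)+\frac{n^{2}+n^{2}BD^{2j}}{K}\leq p_{I}(e)+\frac{\delta}{n^{2}}.\label{eq:drop}
\end{equation}
For each $i<n$, take a simple shortest path from $\pi_{i}$ to $\Pi_{i}$ that meets $\Pi_{i}$ only at its end. It has at most $i$ edges, and gives a path in the gathering graph from $\Pi_{i}\cup\{\pi_{i}\}$ to $\Pi_{i}$. Join these paths, and then follow their reverses in the spreading graph. This leads from the entrance to the exit by at most $n^{2}$ arcs, whose labels have total length $2C(\pi,d_{I})$. Adding \eqref{eq:drop} over these arcs gives $1\leq2C(\pi,d_{I})+\delta$.
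\end{proof}

\subsection{Two estimates over all time scales}

For a slot $t$, let $I_{j}$ be the $j$-window and $J_{j}$ the $j$-epoch containing $t$. Thus
\[
\{t\}=I_{0}\subset J_{0}\subset I_{1}\subset\dots\subset I_{L}=\{1,\dots,T\},
\]
and $J_{j}^{-}\subset I_{j+1}$ if $J_{j}$ is regular. The symbol $\E$ denotes the mean over $t\in\{1,\dots,T\}$.

The first estimate says that something that was present in the last epoch is rarely missing from the current window.

\begin{lem}\label{lem:entropy}(Disappearances are rare)
Let $w_{1},\dots,w_{T}\in[0,1]$ have mean $\mu$. Then
\[
\sum_{j=0}^{L-1}\E\Big[\one\{J_{j}\text{ is regular and }\bar{w}(I_{j})=0\}\,\bar{w}(J_{j}^{-})\Big]\leq4\mu\ln(1/\mu).
\]
\end{lem}

\begin{proof}
Let $\phi(u)=u\ln u$. If a finite family of numbers $u\geq0$ has mean $v$, then the mean of $(\sqrt{u}-\sqrt{v})^{2}$ is at most the mean of $\phi(u)-\phi(v)$. This is clear for $v=0$, and otherwise follows from $u\ln(u/v)\geq2u-2\sqrt{uv}$.

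Put $\Delta_{j}=\E\phi(\bar{w}(I_{j}))-\E\phi(\bar{w}(I_{j+1}))$, and write $h(I)=\sqrt{\bar{w}(I)}$. Applying the inequality inside each $(j+1)$-window gives
\begin{align*}
\E\big(h(I_{j})-h(I_{j+1})\big)^{2}&\leq\Delta_{j},\\
\E\big(h(J_{j})-h(I_{j+1})\big)^{2}&\leq\E\phi(\bar{w}(J_{j}))-\E\phi(\bar{w}(I_{j+1}))\leq\Delta_{j},
\end{align*}
where the last step is Jensen's inequality. The map $J\mapsto J^{-}$ is injective and preserves the $(j+1)$-window. So the mean of $\one\{J_{j}\text{ is regular}\}(h(J_{j}^{-})-h(I_{j+1}))^{2}$ is also at most $\Delta_{j}$. If $J_{j}$ is regular and $\bar{w}(I_{j})=0$, then
\[
\bar{w}(J_{j}^{-})\leq2\big(h(J_{j}^{-})-h(I_{j+1})\big)^{2}+2\big(h(I_{j})-h(I_{j+1})\big)^{2}.
\]
Hence the $j$-th term of the sum is at most $4\Delta_{j}$. Finally, $\sum_{j}\Delta_{j}=\E\phi(w_{t})-\phi(\mu)\leq-\phi(\mu)$.
\end{proof}

A rare disappearance could still force a very long detour. The second estimate rules this out. An edge that forces a long detour on one scale is a shortcut on all larger scales, and there is room for only a few new shortcuts.

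\begin{lem}\label{lem:stretch}(Long detours)
Let $d_{0}\geq d_{1}\geq\dots\geq d_{L}$ be pseudometrics on $\V$, and suppose some spanning tree has $d_{0}$-length at most $M$. For each $j$ in a subset of $\{0,\dots,L-1\}$, let $F_{j}$ be a spanning tree. For $v\neq n$, let $P_{j}(v)$ be the parent of $v$ in $F_{j}$, and let $r_{j}(v)$ be the $d_{j}$-distance from $v$ to the set of nodes after $v$ in $\pi^{F_{j}}$. Call $(j,v)$ \emph{stretched} if
\[
r_{j}(v)>g\,d_{j+1}(v,P_{j}(v)).
\]
Then the sum of $r_{j}(v)$ over all stretched $(j,v)$ is at most $g^{2}M$.
\end{lem}

\begin{proof}
All distances are at most $M$, so we may assume $M>0$. Let $s=\lceil\log_{2}n\rceil=g/8$. Fix $r=2^{-i}M$ with $i\geq1$, and consider the class of stretched $(j,v)$ with $r<r_{j}(v)\leq2r$. Put $\rho=2r/g$. Each member of the class has $d_{j+1}(v,P_{j}(v))<\rho$.

There is a walk of $d_{0}$-length at most $2M$ through all nodes. Cutting it into pieces of length $\rho$ partitions $\V$ into
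\[
k\leq\min\{n,\,1+gM/r\}
\]
nonempty cells of $d_{0}$-diameter at most $\rho$. Form a multigraph on the cells, with one edge from the cell of $v$ to the cell of $P_{j}(v)$ for each $(j,v)$ in the class.

We claim that every cycle of this multigraph, including loops and pairs of parallel edges, has length $\ell>2s$. Among the edges of the cycle with the largest $j$, take the edge $(j,v)$ for which $v$ comes first in $\pi^{F_{j}}$. Start at $v$ and go around the cycle, away from this edge. Stop on reaching an endpoint of another edge with the same index $j$, or at $P_{j}(v)$ if there is no such edge. The node where we stop comes after $v$ in $\pi^{F_{j}}$, because parents come after their children. We have passed through at most $\ell$ cells and crossed at most $\ell-1$ edges. These edges have indices smaller than $j$, so their $d_{j}$-lengths are less than $\rho$. Therefore
\[
r<r_{j}(v)\leq(2\ell-1)\rho<4\ell r/g,
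\]
which proves the claim.

It follows that the multigraph has fewer than $2k$ edges. Otherwise, deleting vertices of degree at most $2$ one at a time would leave a nonempty subgraph of minimum degree at least $3$. By the claim, the nonbacktracking walks of length $s$ from one of its vertices would have distinct endpoints, and there are more than $2^{s}\geq n$ such walks.

So the class contributes at most $4rk\leq\min\{4rn,\,4r+4gM\}$. We use the second bound for $i\leq s$ and the first for $i>s$. The total is at most $(4gs+8)M\leq g^{2}M$.
\end{proof}

\subsection{The number of slots}

Put
\[
a_{t}=\sum_{e}y_{t}(e)p_{t}(e)\quad\text{and}\quad A=\E a_{t}.
\]
Since $e$ has at least $By_{t}(e)$ events in slot $t$, the sum of all gains is at least $BTA$.

\begin{lem}\label{lem:gain}(Gains are large)
If the pool never becomes empty in slots $1,\dots,T$, then $A\geq\frac{1}{2}-2\delta$.
\end{lem}

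\begin{proof}
For a pair $e$ and $\theta\in[0,g]$, define the sequence
\[
w_{s}^{e,\theta}=y_{s}(e)\,\one\{p_{s}(e)\leq\theta<g\,p_{s}(e)\},\qquad s=1,\dots,T,
\]
and let $\mu^{e,\theta}$ be its mean. Since $p_{s}(e)\leq1$ when $y_{s}(e)>0$,
\begin{equation}
\sum_{e}\int_{0}^{g}\mu^{e,\theta}\,d\theta=(g-1)A.\label{eq:mass}
\end{equation}

Fix a slot $t$. For each $j$ such that $J_{j}$ is regular, let
\[
c_{j}(e)=\min\{p_{I_{j}}(e),\,g\,p_{I_{j+1}}(e)\}.
\]
If $s\in J_{j}^{-}$ and $y_{s}(e)>0$, then $p_{I_{j+1}}(e)\leq p_{s}(e)$, and so
\[
c_{j}(e)\leq p_{s}(e)+\int_{p_{s}(e)}^{g\,p_{s}(e)}\one\{p_{I_{j}}(e)>\theta\}\,d\theta.
\]
Note that $p_{I_{j}}(e)>\theta$ implies that $w^{e,\theta}$ vanishes on $I_{j}$. Multiply by $y_{s}(e)$, add over $e$, and average over $s\in J_{j}^{-}$. Since $\bar{y}(J_{j}^{-})$ is a convex combination of the trees in $\mathcal{F}(J_{j})$, one of these trees, say $F_{j}$, satisfies
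\begin{equation}
\sum_{e\in F_{j}}c_{j}(e)\leq\bar{a}(J_{j}^{-})+\sum_{e}\int_{0}^{g}\one\{\bar{w}^{e,\theta}(I_{j})=0\}\,\bar{w}^{e,\theta}(J_{j}^{-})\,d\theta.\label{eq:tree}
\end{equation}

Apply Lemma \ref{lem:stretch} to these trees with $d_{j}=d_{I_{j}}$. We may take $M=a_{t}$, which is the mean $p_{t}$-length of the $B$ trees of slot $t$. We always have $r_{j}(v)\leq d_{j}(v,P_{j}(v))$. So if $(j,v)$ is not stretched, then $r_{j}(v)\leq c_{j}(\{v,P_{j}(v)\})$. Together with Lemma \ref{lem:window}, this gives
\[
\sum_{j}\frac{1-\delta}{2}\leq\sum_{j}C(\pi^{F_{j}},d_{I_{j}})\leq g^{2}a_{t}+\sum_{j}\sum_{e\in F_{j}}c_{j}(e),
\]
where the sums are over those $j$ for which $J_{j}$ is regular.

Now take the mean over $t$. Each $J_{j}$ is regular for a fraction $1-1/D\geq1-\delta$ of the slots, and $\E[\one\{J_{j}\text{ is regular}\}\bar{a}(J_{j}^{-})]\leq A$. By \eqref{eq:tree} and Lemma \ref{lem:entropy},
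\[
(\tfrac{1}{2}-\delta)L\leq g^{2}A+LA+4\sum_{e}\int_{0}^{g}\mu^{e,\theta}\ln(1/\mu^{e,\theta})\,d\theta.
\]
We have $\mu\ln(1/\mu)\leq2\mu\ln n+n^{-2}$ for all $\mu\geq0$. By \eqref{eq:mass}, the last term above is therefore at most $8gA\ln n+2g\leq g^{2}A+2g$. Dividing by $L=2g^{2}/\delta$ gives
\[
\tfrac{1}{2}-\delta\leq(1+\delta)A+\delta/8,
\]
and the result follows.
\end{proof}

\begin{thm}\label{thm:packets}(Rate with packets)
For every sequence of events, Algorithm \ref{alg:packets} finishes all $N$ batches within $S:=(1+\delta)T$ slots.
\end{thm}

\begin{proof}
The conclusions of Lemmas \ref{lem:potential} and \ref{lem:gain} contradict each other, so the pool becomes empty by the end of slot $T$. At that moment at most one $j$-epoch is open for each $j$. Every unfinished batch is at an interior state or in transit to an exit, so their number is at most
\[
n^{4}\kappa\sum_{j=0}^{L-1}D^{2j}+n^{2}\leq\frac{2n^{4}\kappa T}{D^{2}}+n^{2}\leq\frac{2T}{\kappa}+n^{2}.
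\]
Flooding them takes at most $2n^{2}T/\kappa+n^{4}$ slots. This is at most $\delta T$, because $T\geq\kappa=2n^{6}/\delta^{2}$.
\end{proof}

\section{A deterministic distributed asynchronous protocol}\label{sec:protocol}

We now return to contacts. All decisions in Algorithm \ref{alg:packets} depend only on the sequence of events. So each node can make them on its own, once the nodes agree on this sequence. The number of events does not depend on $m$, which makes the cost of agreeing negligible for long vectors.

\subsection{Simulating packets by contacts}

Each pair works on one \emph{job} at a time, and a job has $b$ steps. The steps send, one by one, the entries of the packet loaded at the latest event on that pair. If no packet was loaded, or there has been no event yet, the steps send nothing.

Control information travels as \emph{notices}. A \emph{report} says that a given pair has finished its job with a given number. An \emph{announcement} says that the event with a given number is on a given pair. Each node keeps a list of the notices it has created or received, in that order and without repetition. It also remembers how much of this list it has sent to each other node.

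\begin{alg}\label{alg:protocol}(Summing with contacts)

\noindent At a contact $\{u,v\}$:

\noindent 01\quad Each endpoint signals whether part of its list is still unsent to the other.

\noindent 02\quad If either says yes, the smaller such endpoint sends its first unsent notice.

\noindent 03\quad Otherwise, if the job of $\{u,v\}$ is unfinished, its next step is performed.

\noindent\phantom{03}\qquad If this finishes the job, the smaller endpoint creates a report.

\noindent Between contacts:

\noindent 04\quad While fewer than $S$ slots are complete and node 1 holds an unanswered report

\noindent\phantom{04}\qquad from a pair $e$ with fewer than $B$ events in the current slot,

\noindent\phantom{04}\qquad node 1 answers it by announcing that the next event is on $e$.

\noindent 05\quad A node that obtains an announcement does its part of that event in

\noindent\phantom{05}\qquad Algorithm \ref{alg:packets}. If it belongs to the pair, it starts the pair's next job.
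\end{alg}

Lists are sent in order, so by induction every node obtains the announcements in the order in which they were made. When line 3 is reached, the two endpoints hold the same notices, so they agree on the job. An event on $e$ is announced only after the job of $e$ has finished, so the receiver has the whole packet when it is due for delivery. No pair has more than $B$ events in a slot. Hence the nodes carry out Algorithm \ref{alg:packets} correctly, each at its own pace. By Theorem \ref{thm:packets}, a node that has the announcements of $S$ slots knows the sum.

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Q=2n^{4}BS/\delta$. By \eqref{eq:param}, $\ln Q=O(L\ln D)$, which gives the stated bound on $Q$. Suppose that some node does not know the sum at the end of round $R$. We show that \eqref{eq:enough} fails.

Call one of the first $R$ rounds \emph{quiet} if no notice is created or sent in it. Here the actions in lines 4 and 5 are counted with the preceding contact. There are at most $\binom{n}{2}BS$ announcements, and each pair has at most one unanswered report. So there are at most $2n^{2}BS$ notices. Each is created once and sent at most $n(n-1)$ times. Hence at most $2n^{4}BS=\delta Q$ rounds are not quiet. They contribute at most $\delta m$ to the left side of \eqref{eq:enough}.

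Every contact of a quiet round reaches line 3. As the round is connected, all nodes hold all existing notices throughout it. Fewer than $S$ slots are complete at that time, since otherwise all nodes would know the sum. So each quiet round lies within one of the slots $1,\dots,S$ of node 1.

We claim that the strengths of the quiet rounds within one slot add up to less than $(B+n^{2})b$. Let $c_{e}$ be the number of contacts of $e$ in these rounds. Let $k_{e}\leq B$ be the number of events on $e$ in this slot up to the end of the last of these rounds. If $k_{e}<B$, then by line 4 the pair $e$ had no unanswered report during these rounds. Each of its $c_{e}$ contacts then performed a step of one of at most $k_{e}+1$ jobs, so $k_{e}\geq c_{e}/b-1$. Define
\[
k_{e}'=\begin{cases}k_{e}&\text{if }k_{e}<B,\\ \max\{B,\lceil c_{e}/b\rceil\}&\text{if }k_{e}=B.\end{cases}
\]
Then $k_{e}'\geq c_{e}/b-1$ for all $e$. Suppose the claim is false. Then for every partition into $l\geq2$ parts, the sum of $k_{e}'$ over the pairs joining different parts is at least
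\[
(l-1)(B+n^{2})-n^{2}\geq(l-1)B.
\]
By the theorem of Nash-Williams and Tutte, the multigraph with multiplicities $k_{e}'$ contains $B$ edge-disjoint spanning trees. These trees use the pair $e$ at most $\min\{B,k_{e}'\}=k_{e}$ times. So the slot was already complete, a contradiction. The claim follows.

Since $N\leq\delta Q\leq\delta m$, we have $b\leq(1+\delta)m/N$. Also $B+n^{2}=(1+\delta)B$. The left side of \eqref{eq:enough} is therefore at most
\[
\delta m+S(B+n^{2})b\leq\Big(\delta+\frac{2(1+\delta)^{3}}{1-6\delta}\Big)m<(2+30\delta)m\leq(2+\epsilon)m,
\]
where we used $\delta\leq1/30$.
\end{proof}

\begin{rem}\label{rem:repeat}(Successive sums)
Suppose the nodes need $k$ sums, and the inputs of each may depend on the earlier sums. Replace $S$ by $kS$ in line 4, and restart Algorithm \ref{alg:packets} after every $S$ slots, cancelling the packets in transit. A node knows one sum before it handles any event of the next. The bounds on the number of slots and of rounds that are not quiet are both multiplied by $k$. So all $k$ sums are known once the left side of \eqref{eq:enough} reaches $(2+\epsilon)km$. Notices now have $O(\log(kQ))$ bits.
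\end{rem}

\subsection{The lower bound}

It is classical that $k$ parties need $2(k-1)$ one-way messages before each has heard from all the others \cite{HS}. For sums of vectors whose coordinates are handled separately, this gives $2(k-1)m$ numbers \cite{PY}. We show that mixing the coordinates does not help.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a partition of $\V$ into $k\geq2$ parts. Call a number sent from one part to another a \emph{message}. We must show that there are at least $2(k-1)m$ messages.

Give one node in part $l$ a variable input $\xi_{l}\in\R^{m}$, and give all other nodes the input $0$. Identify each message with its gradient at $\xi=0$, written $y=(y_{1},\dots,y_{k})\in[\R^{m}]^{k}$. At any time, let $W_{j}$ be the span of the vectors supported on block $j$ and the messages received so far by part $j$. By the chain rule, the gradient of every number computed so far in part $j$ lies in $W_{j}$. Define subspaces of $\R^{m}$ by
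\[
U_{j}=\{u:(u,\dots,u)\in W_{j}\},\qquad U=U_{1}+\dots+U_{k},
\]
and let $Y_{l}$ be the span of the $l$-th blocks of all messages sent so far. Note that
\begin{equation}
z\in W_{j}\text{ and }l\neq j\quad\text{imply}\quad z_{l}\in Y_{l}.\label{eq:blocks}
\end{equation}
Each $U_{j}$ is $\{0\}$ at the start and $\R^{m}$ at the end. So $\Psi=\sum_{l}\dim(Y_{l}+U)$ grows from $0$ to $km$.

Consider a message $y$ from part $i$ to part $j$. By \eqref{eq:blocks}, it can enlarge $Y_{l}$ only for $l=i$. It raises $\dim U_{j}$ by at most $1$, and we call it \emph{useful} if it does. There are exactly $km$ useful messages. Any other message raises $\Psi$ by at most $1$.

Suppose $y$ is useful, and adds the vector $u$ to $U_{j}$. With all spaces taken just before the message, we have $(u,\dots,u)=\gamma y+z$ for some $\gamma\neq0$ and $z\in W_{j}$. By \eqref{eq:blocks}, $u\in Y_{l}$ for $l\notin\{i,j\}$, and $Y_{i}+\R y_{i}=Y_{i}+\R u$. So each space $Y_{l}+U$ is replaced by $Y_{l}+U+\R u$. Hence $\Psi$ rises by at most $2$, and it does not rise if $u\in U$. The case $u\notin U$ occurs exactly $m$ times.

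So the useful messages raise $\Psi$ by at most $2m$ in total, and there are at least $(k-2)m$ other messages. The number of messages is at least $km+(k-2)m$.
\end{proof}

\subsection{Back to the optimization problem}

The edge step of the distributed Dykstra's algorithm, for one edge and one coordinate, replaces that coordinate at both endpoints by the mean of the two values \cite{PangB}. The next result shows what this costs, even if such a step is counted as a single contact.

\begin{prop}\label{prop:gossip}(Pairwise averaging)
Let $n$ be even, and let each round consist of the $n-1$ edges of the path $1,\dots,n$. Suppose each contact averages one coordinate, chosen by any rule. There are inputs with entries $\pm1$ for which at least $mn^{2}/32$ rounds are needed to bring all entries within $\frac{1}{2}$ of their averages.
\end{prop}

With Theorem \ref{thm:main} in place of these steps, we get the following rates. Let $\bar{x}=\frac{1}{n}\sum_{i}\bar{x}_{i}$ and $f=\frac{1}{n}\sum_{i}f_{i}$, and let $x^{*}$ solve \eqref{eq:primal}.

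\begin{cor}\label{cor:opt}(Rates on time-varying graphs)
Let $\epsilon$ and $Q$ be as in Theorem \ref{thm:main}. Suppose all rounds have strength at least $\tau$, where $1\leq\tau\leq m/Q$. For each $k\geq1$, all nodes can compute a common point $x^{k}$ in $\lceil(2+\epsilon)(k+2)(m+1)/\tau\rceil$ rounds, with the following accuracy.
\begin{enumerate}
\item If the nodes can evaluate the proximal maps of their functions, and there are $z_{i}^{*}\in\partial f_{i}(x^{*})$ with $\sum_{i}z_{i}^{*}=n(\bar{x}-x^{*})$, then
\[
\|x^{k}-x^{*}\|^{2}\leq\frac{4}{(k+1)^{2}}\cdot\frac{1}{n}\sum_{i}\|z_{i}^{*}\|^{2}.
\]
\item If the $f_{i}$ are differentiable and $\nabla f$ is Lipschitz with a known constant $L_{1}$, then, using gradients only,
\[
\|x^{k}-x^{*}\|^{2}\leq(L_{1}+2)\exp\big(-k/\sqrt{L_{1}+1}\big)\|\bar{x}-x^{*}\|^{2}.
\]
\item If the $f_{i}$ are finite everywhere, then, using values and subgradients only, $\|x^{k}-x^{*}\|^{2}=O(1/k)$ with a constant that depends only on $f$ and $\bar{x}$.
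\end{enumerate}
\end{cor}

Both proofs are short, and are given in the appendix.

\section{Conclusion}

For long vectors, an average takes $(2+o(1))m/\tau$ rounds of strength $\tau$, whether the graph is fixed and known or changes in an unknown way. For smooth protocols this rate is optimal on every periodic schedule.

The threshold $Q$ is quasi-polynomial in $n$ and far too large for practice. We do not know whether a polynomial threshold is possible. The protocol also needs numbered nodes, knowledge of $n$, and reliable two-way contacts. Finally, the lower bound concerns one exact sum, and we do not claim that the rates in Corollary \ref{cor:opt} are optimal for \eqref{eq:primal}.

\appendix

\section{Further proofs}

\begin{proof}[Proof of Proposition \ref{prop:gossip}]
Let every entry of $x_{i}$ be $-1$ for $i\leq n/2$ and $1$ for $i>n/2$, so that the average is $0$. Fix a coordinate, and let $u_{i}$ be its current value at node $i$. The moment $\sum_{i}(i-\frac{n+1}{2})u_{i}$ starts at $n^{2}/4$, and is at most $n^{2}/8$ when all $|u_{i}|\leq\frac{1}{2}$. A step on two neighboring values that differ by $\gamma\geq0$ changes the moment by $\gamma/2$. It lowers $\sum_{i}u_{i}^{2}$, which starts at $n$, by $\gamma^{2}/2$. So the steps on this coordinate satisfy $\sum\gamma\geq n^{2}/4$ and $\sum\gamma^{2}\leq2n$. By the Cauchy--Schwarz inequality there are at least $n^{3}/32$ of them. There are $m$ coordinates, and a round has fewer than $n$ contacts.
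\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
By Remark \ref{rem:repeat}, the nodes can compute $k+2$ successive sums in $\R^{m+1}$. The first gives $\bar{x}$. Problem \eqref{eq:primal} is then equivalent to minimizing $H(x)=f(x)+\frac{1}{2}\|x-\bar{x}\|^{2}$.

(1) For $z\in[\R^{m}]^{n}$, put $x(z)=\bar{x}-\frac{1}{n}\sum_{i}z_{i}$ and
\[
G(z)=\frac{n}{2}\|x(z)\|^{2}+\sum_{i}f_{i}^{*}(z_{i}).
\]
Since $x^{*}\in\partial f_{i}^{*}(z_{i}^{*})$, we have $G(z)-G(z^{*})\geq\frac{n}{2}\|x(z)-x^{*}\|^{2}$. The gradient of the first term of $G$ is $1$-Lipschitz, and all its blocks equal $-x(z)$. So FISTA, started at $0$, gives $G(z^{k})-G(z^{*})\leq2\|z^{*}\|^{2}/(k+1)^{2}$ \cite[Theorem 4.4]{BT}. By Moreau's decomposition, an iteration needs one proximal map at each node and the sum $\sum_{i}z_{i}^{k}$. Take $x^{k}=x(z^{k})$.

(2) The function $H$ is $1$-strongly convex, and its gradient is $(L_{1}+1)$-Lipschitz. Nesterov's method \cite[Section 2.2]{Nesterov}, started at $\bar{x}$, gives
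\[
H(x^{k})-H(x^{*})\leq\frac{L_{1}+2}{2}\exp\big(-k/\sqrt{L_{1}+1}\big)\|\bar{x}-x^{*}\|^{2}.
\]
The left side is at least $\frac{1}{2}\|x^{k}-x^{*}\|^{2}$. An iteration needs one sum of gradients.

(3) Apply Pang's algorithm for one function \cite[Section 2]{PangB} to $H$, starting from a linearization of $f$ at $\bar{x}$. It is shown there that the dual gap after $k$ iterations is $O(1/k)$ and bounds $\frac{1}{2}\|x^{k}-x^{*}\|^{2}$. The first linearization and each iteration need one value and one subgradient of $f$, which is one sum in $\R^{m+1}$.
\end{proof}

\end{document}
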